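# The Sparsity–Leakage Trade-Off of Linearly Decodable Storage for Very Sparse Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the first-order trade-off between sparsity and leakage when very sparse data over $\mathbb F_q$ is stored on a fixed number $n$ of nodes, with $\xi$ stragglers and $z<n-\xi$ colluding nodes. The data has i.i.d. entries, density $p\to0$ and uniform non-zero values. The encoder is arbitrary, and the decoder is any linear map. Together, the shares may be $\sigma$ times as long as the data and have $C$ times as many non-zero entries, where $C\ln(2\sigma C)=o(\ln(1/p))$. In this regime, the positions of almost all non-zero entries are essentially known to at least $\xi+1$ nodes each, and entry-wise Shamir sharing of the non-zero values is asymptotically optimal. Over a fixed field, no scheme leaks less, to first order, than unencrypted replication. The leakage of the scheme of Xhemrishi, Egger and Bitar can be reduced by a factor of at most $2(\xi+1)/(\xi+2)+o(1)$, and this factor is attained over large fields.

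## I. Introduction

Sparse matrices are cheap to store and to multiply, whereas their classical secret shares [1] are dense. Sparse secret sharing, introduced in [2], accepts some leakage in exchange for sparse shares. Xhemrishi, Egger and Bitar [3] split a matrix $\mathbf A$ into $\mathbf R$ and $\mathbf A+\mathbf R$, optimize the entry-wise distribution of $\mathbf R$, and repeat pieces of both shares to tolerate $\xi$ stragglers. They leave open whether better rates and better codes for stragglers exist.

The works [4], [5] extend the optimization to shares $\mathbf A+\alpha_i\mathbf R$ held by non-colluding nodes. In these schemes each entry is decoded from its own share symbols, so a non-zero entry forces non-zero symbols at known places. Without privacy, Das et al. [6, Prop. 1] observe that when nodes store linear combinations of blocks, each block must appear on $\xi+1$ nodes.

These arguments do not cover all schemes that support linear computation. That task only needs the *decoder* to be linear. The decoder may mix entries, and the encoder may be randomized and non-linear. No share symbol then has to belong to any particular entry. This freedom is powerful elsewhere. Information-theoretic distributed point functions [7] hide the position of a non-zero entry from every server, and private information retrieval with preprocessing [8] hides an index while probing few symbols of a slightly expanded database.

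We show that this freedom gives no first-order gain when the shares are nearly as short and as sparse as the data. Let the data have $N$ i.i.d. entries, density $p\to0$ and uniform non-zero values, and let $n$ be fixed. Suppose the shares have total length at most $\sigma N$ and at most $CpN$ non-zero entries on average, with $C\ln(2\sigma C)=o(\ln(1/p))$. We find the first-order trade-off for all $\xi$, all $z<n-\xi$ and all $q$. For non-colluding nodes, with $\sigma,C\ge n$ and $n!\mid N$, the minimum leakage per node is

$$(1+o(1))\,\frac{pN}{n}\,\min\Big\{(\xi+1)\ln\frac{q-1}{p},\ (\xi+2)\ln\frac1p\Big\}.$$

The first term corresponds to storing $\xi+1$ copies in the clear. The second corresponds to sharing each non-zero value among $\xi+2$ nodes. We also show that if $\ln\sigma=o(\ln(1/p))$, then every linearly decodable scheme stores at least $(\xi+1-o(1))pN$ non-zero entries, even with no privacy requirement.

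The proof uses several known ideas. Covering decoding sets by a random subset goes back to Katz and Trevisan [9]. Splitting a set into a core and a spread remainder is the method of Alweiss, Lovett, Wu and Zhang [10], and an entropy version of spreadness appears in [11]. Lemma 2 adapts the planting argument of Mossel, Niles-Weed, Sun and Zadik [12]. Lemma 3 is an elementary zero-pattern bound in the spirit of [13]. The main new step is to superimpose many independent encodings. This erases partial knowledge of positions and lets us attribute almost every non-zero entry to specific nodes.

Section II gives the model, Section III proves the lower bound, and Section IV gives matching schemes and the comparison with [3]. Section V concludes.

## II. Preliminaries

*Notation:* Information is measured in nats, and $h$ is the binary entropy function. Random sets are subsets of finite ground sets, and $\|T\|\triangleq\mathbb E|T|$. A set is *$\gamma$-random* if it contains each element independently with probability $\gamma$. We write $x^+=\max\{x,0\}$.

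We use three elementary inequalities. First, for random sets $T\subseteq P$ and any $\theta\in(0,1]$,

$$H(T\mid P)\le\|T\|\ln(1/\theta)+\theta\|P\|.\tag{1}$$

Indeed, $H(T\mid P)\le\sum_x\Pr(x\in P)\,h(\Pr(x\in T\mid x\in P))$, and $h(u)\le u\ln(e/u)\le u\ln(1/\theta)+\theta$. Taking $\theta=1$ gives $H(T\mid P)\le\|P\|$. Taking $P$ to be the ground set bounds $H(T)$.

Second, if $S$ is $\gamma$-random and $T\subseteq S$, then

$$H(T)\ge I(T;S)\ge\|T\|\ln(1/\gamma),\tag{2}$$

because observing $T$ confines $S$ to an event of prior probability $\gamma^{|T|}$.

Third, for finitely valued random variables,

$$H(T\mid Y)\le H(T\mid V)+H(T\mid V')+I(V;V'\mid Y).\tag{3}$$

This follows from $H(T\mid Y)\le H(T\mid V)+I(T,V';V\mid Y)$ and the chain rule.

*System model:* We view the data matrix as a vector $\mathbf A\in\mathbb F_q^N$. As in [3], its entries are independent, equal to zero with probability $s=1-p$, and otherwise uniform on $\mathbb F_q^*$. Its support $S$ is $p$-random. Put

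$$w=pN,\qquad\Lambda=\ln(1/p),\qquad\Gamma=\ln(q-1).$$

Then $w(\Lambda+\Gamma)\le H(\mathbf A)\le w(\Lambda+\Gamma+1)$. Thus a non-zero entry carries about $\Lambda$ nats in its position and $\Gamma$ nats in its value. Fix $n$, $\xi\ge0$ and $1\le z<n-\xi$.

**Definition 1.** A *scheme* is any randomized map from $\mathbf A$ to shares $\mathbf X_i\in\mathbb F_q^{N_i}$, $i\in[n]$, with the following property. For every set $\mathcal K$ of $n-\xi$ nodes, there are fixed matrices $\mathbf D_{\mathcal K,i}$ such that almost surely

$$\mathbf A=\sum_{i\in\mathcal K}\mathbf D_{\mathcal K,i}\mathbf X_i.$$

Let $Q_i=\operatorname{supp}\mathbf X_i$. The *weight* of the scheme is $c=\sum_i\|Q_i\|/w$. For $\sigma,C\ge1$, it is a *$(\sigma,C)$-scheme* if $\sum_iN_i\le\sigma N$ and $c\le C$. Its *leakage* $\mathrm L$ is the average of $I(\mathbf A;\mathbf X_{\mathcal Z})$ over all sets $\mathcal Z$ of $z$ nodes.

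The decoding condition says exactly that every linear function of $\mathbf A$ is a sum of linear functions computed locally by the nodes in $\mathcal K$. Our lower bounds on the average leakage also bound the worst coalition, and our upper bounds hold for every coalition.

Asymptotic statements refer to the regime

$$p\to0,\qquad n\text{ fixed},\qquad C\ln(2\sigma C)=o(\Lambda),\tag{4}$$

where $q$ and $N$ may depend arbitrarily on $p$. The scheme of [3] with average share sparsity $s_{\rm avg}$ has $\sigma=2(\xi+1)$ and $c=2(\xi+1)(1-s_{\rm avg})/p$. It satisfies (4) whenever $1-s_{\rm avg}=O(p)$.

**Remark 1.** Some restriction on both $\sigma$ and $C$ is necessary. For $q>n$, classical Shamir shares have zero leakage with $\sigma=n$ and $C=n/p$. Now cut each such share into blocks of $\lceil1/p\rceil$ symbols, and replace each block $\mathbf u$ by a unit vector indexed by $\mathbf u$. Decoding remains linear, the leakage remains zero, and the weight drops to about $n$. However, $\sigma$ becomes exponential in $1/p$.

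## III. Bounding the Leakage for Linear Decoding

We first define which positions a node knows. We then show that a group of nodes can produce non-zero entries almost only at positions that one of its members knows.

**Definition 2.** A random set $P$ is *$\lambda$-spread given $Y$* if $H(T\mid Y)\ge\lambda\|T\|$ for every random subset $T\subseteq P$, jointly distributed with $(P,Y)$ in any way.

This property depends only on the joint law of $(P,Y)$.

**Lemma 1.** *Let $Q$ be a random set, $Y$ a finitely valued random variable, and $\lambda>0$. There is a random subset $W\subseteq Q$ such that $H(W\mid Y)\le\lambda\|W\|$ and $Q\setminus W$ is $\lambda$-spread given $(Y,W)$, and hence also given $Y$.*

*Proof.* Maximize $\lambda\|W\|-H(W\mid Y)$ over the compact set of conditional laws of $W\subseteq Q$ given $(Q,Y)$. Comparison with $W=\emptyset$ gives the first claim. For $T\subseteq Q\setminus W$, comparison with $W\cup T$ gives
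$$\lambda\|T\|\le H(W\cup T\mid Y)-H(W\mid Y)\le H(T\mid Y,W).\qquad\blacksquare$$

**Lemma 2.** *Let $\gamma,\varepsilon\in(0,1)$, and let $P$ be $\lambda$-spread given $Y$, where $\lambda\ge\ln(1/\gamma)+2\ln(e/\varepsilon)$.*

*(a) If $U$ is $\gamma$-random and independent of $(P,Y)$, then $I(Y;P\cup U)\le\varepsilon\|P\|\ln(1/\gamma)$.*

*(b) A $\gamma$-random set $U$ can be coupled with $(P,Y)$ so that $U$ is independent of $Y$ and $\|P\setminus U\|\le\varepsilon\|P\|$.*

*Proof.* Take $U$ as in (a) and put $V=P\cup U$. Let $P'$ be a conditionally independent copy of $P$ given $(Y,V)$, and put $T=P\cap P'$.

Condition on a value of $Y$. Let $\mu$ and $\nu$ be the laws of $P$ and $U$, and let $g(v)=\sum_{a\subseteq v}\mu(a)\gamma^{-|a|}$. Then $V$ has law $\nu g$, and $(P,P',V)$ has law
$$\mu(a)\mu(a')\nu(v)\,\gamma^{-|a|-|a'|}\,\mathbb 1\{a\cup a'\subseteq v\}/g(v).$$
Compare this with the probability law
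$$\mu(a)\mu(a')\nu(v)\,\gamma^{-|a\cup a'|}\,\mathbb 1\{a\cup a'\subseteq v\},$$
under which the first two sets are independent with law $\mu$. The likelihood ratio is $\gamma^{-|a\cap a'|}/g(v)$. Data processing for the KL divergence, averaged over $Y$, gives
$$I(P;P'\mid Y)\le\|T\|\ln(1/\gamma)-\mathbb E\ln g(V).$$
The quantity $\mathbb E\ln g(V)$ is the average divergence of the law of $V$ given $Y$ from $\nu$, so it is at least $I(Y;V)$. Therefore

$$I(P;P'\mid Y)+I(Y;V)\le\|T\|\ln(1/\gamma).\tag{5}$$

If $\|T\|>0$, put $\theta=\|T\|/\|P\|$. Spreadness, (3), (1) and (5) give
$$\lambda\|T\|\le H(T\mid Y)\le2\|T\|\ln(e/\theta)+\|T\|\ln(1/\gamma).$$
Hence $\|T\|\le\varepsilon\|P\|$, and (a) follows from (5). For (b), use the triple $(P',Y,U)$. The pair $(P',Y)$ has the law of $(P,Y)$, the set $U$ is independent of $Y$, and $P'\setminus U\subseteq T$. $\blacksquare$

The next lemma makes our bounds independent of the field size.

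**Lemma 3.** *Let $\mathcal E\subseteq\mathbb F^N$ be a random subspace taking finitely many values, and let $\mathbf v\in\mathcal E$ be a random vector. Then $H(\operatorname{supp}\mathbf v\mid\mathcal E)\le\mathbb E\dim\mathcal E+\|\operatorname{supp}\mathbf v\|$.*

*Proof.* Scan the coordinates in order, maintaining the subspace of vectors in $\mathcal E$ that vanish at all zeros of $\mathbf v$ found so far. If this subspace vanishes at the next coordinate, record nothing. Otherwise, record one bit saying whether $\mathbf v$ vanishes there. Each recorded zero lowers the dimension. Given $\mathcal E$, this is a prefix-free description of the support with at most $\dim\mathcal E+|\operatorname{supp}\mathbf v|$ bits. $\blacksquare$

In the following theorem, $B_i$ represents the positions known to node $i$, and the vectors $\mathbf d_x$ represent the columns of the decoding matrices.

**Theorem 1.** *Let $\mathbb F$ be any field and $S$ a $p$-random subset of $[N]$. Let $\Omega=\Omega_1\sqcup\dots\sqcup\Omega_t$ have size at most $\sigma N$, and fix vectors $\mathbf d_x\in\mathbb F^N$ for $x\in\Omega$. Suppose that $\sigma,C\ge1$ and $\eta\in(0,1)$ satisfy*

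$$\eta^3\Lambda\ge12\,t\,C\ln(e\sigma C).\tag{6}$$

*Let $Q_i\subseteq\Omega_i$ and $B_i\subseteq S$ be random sets such that $\sum_i\|Q_i\|\le Cw$ and each $S\setminus B_i$ is $\eta\Lambda$-spread given $(Q_i,B_i)$. Then every random vector $\mathbf v$ with*
$$\operatorname{supp}\mathbf v\subseteq S,\qquad\mathbf v\in\operatorname{span}\{\mathbf d_x:x\in Q_1\cup\dots\cup Q_t\}$$
*satisfies*
$$\|\operatorname{supp}\mathbf v\setminus(B_1\cup\dots\cup B_t)\|\le(2t+10)\,\eta w.$$

*Proof.* Define
$$\lambda=3t\ln\frac{e\sigma C}{\eta},\quad m=\lceil p^{-1+\eta/2}\rceil,\quad\rho=mp,\quad\ell=\ln\frac1\rho,\quad\Delta=\eta\ell\rho N.$$
Since $\ln(e\sigma C/\eta)\le\eta^{-1}\ln(e\sigma C)$, condition (6) gives $\eta^2\Lambda\ge4\lambda C$. Also, $\eta\Lambda/2-\ln2\le\ell\le\eta\Lambda/2$. Hence $\eta\ell\ge\lambda C\ge3C$, and consequently

$$3C\rho N\le\lambda C\rho N\le\Delta,\qquad\ln\sigma\le\ell,\qquad\rho\le\eta,\qquad\eta\Lambda\ge\ell+2\ln(e/\eta).\tag{7}$$

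Take $m$ independent copies of $(S,\mathbf v,(Q_i,B_i)_i)$, indexed by a superscript $r$. Let $\bar S$, $\bar Q_i$ and $\bar B_i$ be the unions over the copies, and put
$$\bar{\mathbf v}=\sum_r\mathbf v^r,\qquad F=\operatorname{supp}\bar{\mathbf v},\qquad G=\bigcup_i\bar B_i.$$
The set $\bar S$ is $\rho'$-random for some $\rho'\le\rho$, and it contains $F$ and $G$. Moreover, $\sum_i\|\bar Q_i\|\le C\rho N$, and $\bar{\mathbf v}$ is spanned by the vectors indexed by $\bigcup_i\bar Q_i$. We will describe $F$ cheaply given $G$ and a random set independent of $\bar S$.

*Step 1: Each node knows little about $\bar S$ beyond $\bar B_i$.* Fix $i$. Let $Y_i^r=(Q_i^r,B_i^r)$, $Y_i=(Y_i^1,\dots,Y_i^m)$, $P^r=S^r\setminus B_i^r$ and $\bar P=\bigcup_rP^r$. Let $U_0\subseteq[N]$ be $\rho$-random and independent of everything else. Since $\bar S=\bar B_i\cup\bar P$ and $\bar B_i$ is a function of $Y_i$,
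$$I(\bar S;Y_i\mid\bar B_i)\le I(\bar P;Y_i)\le I(\bar P\cup U_0;Y_i)+H(\bar P\mid\bar P\cup U_0).$$
The last term is at most $2\rho N$ by (1).

For the first term, use the chain rule over $r$. The pair $(\bar P\cup U_0,Y_i^{<r})$ is a function of $P^r\cup U_0$ and the copies other than $r$. Those copies are independent of $(P^r,U_0,Y_i^r)$. Thus
$$I(\bar P\cup U_0;Y_i)\le\sum_rI(P^r\cup U_0;Y_i^r)\le m\,\eta w\ell=\Delta,$$
by Lemma 2(a) with $\gamma=\rho$ and $\varepsilon=\eta$, which (7) permits. We obtain

$$I(\bar S;Y_i\mid\bar B_i)\le\Delta+2\rho N.\tag{8}$$

*Step 2: The cores are nearly determined by $G$.* Apply Lemma 1 to each $\bar Q_i$, with $Y=\bar S$ and parameter $\lambda$. This gives cores $W_i\subseteq\bar Q_i$ with
$$\sum_iH(W_i\mid\bar S)\le\lambda C\rho N\le\Delta.$$
Since $Y_i$ determines $\bar Q_i$, we also have $H(W_i\mid Y_i)\le\|\bar Q_i\|$. By (3) and (8),
$$H(W_i\mid\bar B_i)\le H(W_i\mid\bar S)+\|\bar Q_i\|+\Delta+2\rho N.$$
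Finally, $H(\bar B_i\mid G)\le\rho N$ by (1). For $W=\bigcup_iW_i$, summing over $i$ gives

$$H(W\mid G)\le(t+1)\Delta+(3t+C)\rho N\le(2t+2)\Delta.\tag{9}$$

*Step 3: A set independent of $\bar S$ covers most of the remainder.* Let $P=\bigcup_i(\bar Q_i\setminus W_i)$. For every random $T\subseteq P$,
$$H(T\mid\bar S)\ge\max_iH(T\cap\Omega_i\mid\bar S)\ge\lambda\max_i\|T\cap\Omega_i\|\ge(\lambda/t)\|T\|.$$
So $P$ is $(\lambda/t)$-spread given $\bar S$. Apply Lemma 2(b) with $\gamma=\eta/\sigma$ and $\varepsilon=\eta/C$, and draw $U\subseteq\Omega$ from the resulting conditional law given $(P,\bar S)$. Then $U$ is independent of $\bar S$, $\|U\|\le\eta N$, and $\|P\setminus U\|\le\eta\rho N$. Inequality (1) with $\theta=\rho/\sigma$ gives

$$H(P\setminus U)\le\eta\rho N(\ell+\ln\sigma)+\rho N\le3\Delta.\tag{10}$$

*Step 4: Describing $F$.* Let $\mathcal V=\operatorname{span}\{\mathbf d_x:x\in U\}$. As a function of $U$, choose $J\subseteq[N]$ of size $\dim\mathcal V$ such that no non-zero vector of $\mathcal V$ vanishes on $J$. Since $J$ is independent of $\bar S$, we have $\|J\cap\bar S\|\le\eta\rho N$. By (1) with $\theta=\rho$,

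$$H(J\cap\bar S)\le\Delta+\rho N\le2\Delta.\tag{11}$$

Let $\mathcal E$ consist of the vectors in $\operatorname{span}\{\mathbf d_x:x\in U\cup W\cup(P\setminus U)\}$ that vanish on $J\setminus\bar S$. This subspace contains $\bar{\mathbf v}$ and is determined by $(U,W,P\setminus U,J\cap\bar S)$.

The vectors of $\mathcal E$ that vanish on all of $J$ form a subspace meeting $\mathcal V$ only in zero. That subspace therefore has dimension at most $|W|+|P\setminus U|$. Hence $\dim\mathcal E\le\sum_i|\bar Q_i|+|J\cap\bar S|$, and Lemma 3 gives
$$H(F\mid\mathcal E)\le(C+2)\rho N\le\Delta.$$
Together with (9)–(11), this yields

$$H(F\mid U,G)\le(2t+8)\Delta.\tag{12}$$

*Step 5: Returning to one copy.* Since $U$ is independent of $\bar S$, we may apply (2) conditionally on $U$. Using also (1) with $\theta=\rho$, and (12),
$$\ell\,\|F\cup G\|\le H(F\cup G\mid U)\le H(G)+H(F\mid U,G)\le\ell\,\|G\|+(2t+9)\Delta.$$
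Thus $\|F\setminus G\|\le(2t+9)\eta mw$.

Let $u=\|\operatorname{supp}\mathbf v\setminus\bigcup_iB_i\|\le w$. A position lies in $F\setminus G$ if, for some $r$, it lies in $\operatorname{supp}\mathbf v^r\setminus\bigcup_iB_i^r$ and in no $S^{r'}$ with $r'\ne r$. These events are disjoint for different $r$, so
$$\|F\setminus G\|\ge m(1-p)^{m-1}u\ge m(u-\rho w).$$
As $\rho\le\eta$, we conclude that $u\le(2t+10)\eta w$. $\blacksquare$

We now turn Theorem 1 into a bound on weight and leakage. For $\tau\in\{\xi+1,\dots,n\}$ and a uniformly random $z$-subset $\mathcal Z$ of $[n]$, define
$$\alpha_\tau=\Pr\big(|\mathcal Z\cap[\tau]|\ge1\big),\qquad\beta_\tau=\Pr\big(|\mathcal Z\cap[\tau]|\ge\tau-\xi\big).$$
For an entry held by $\tau$ nodes, these will be the probabilities that the coalition learns its position and its value, respectively.

**Theorem 2.** *Let*
$$\eta=\Big(\frac{48\,n\,C\ln(4e\sigma C)}{\Lambda}\Big)^{1/3},\qquad\delta=\binom n\xi(4n+10)\,\eta,\qquad\zeta=(n+1)\delta.$$
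*For every $(\sigma,C)$-scheme there is a probability distribution $\pi$ on $\{\xi+1,\dots,n\}$ such that*

$$c\ge\sum_\tau\pi_\tau\tau-\zeta,\tag{13}$$

$$\frac{\mathrm L}{w}\ge\Big(\sum_\tau\pi_\tau\alpha_\tau-\zeta\Big)\Lambda+\Big(\sum_\tau\pi_\tau\beta_\tau-\zeta\Big)^{+}\Gamma.\tag{14}$$

*In the regime (4), $\zeta\to0$ uniformly in $q$ and $N$.*

*Proof.* We may assume $\eta<1$, since otherwise both bounds are trivial. For each node, apply Lemma 1 to $S$ with $Y=Q_i$ and parameter $\eta\Lambda$. This gives $B_i\subseteq S$ such that $S\setminus B_i$ is $\eta\Lambda$-spread given $(Q_i,B_i)$, and

$$H(B_i\mid Q_i)\le\eta\Lambda w.\tag{15}$$

Write $B_{\mathcal Y}=\bigcup_{i\in\mathcal Y}B_i$. For $j\in S$, let $\mathcal I_j=\{i:j\in B_i\}$.

*Number of nodes that know a position.* For each decoding set $\mathcal K$, Theorem 1 with $\mathbf v=\mathbf A$ gives $\|S\setminus B_{\mathcal K}\|\le(4n+10)\eta w$. If $|\mathcal I_j|\le\xi$, then some decoding set avoids $\mathcal I_j$. Hence

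$$\|\{j\in S:|\mathcal I_j|\le\xi\}\|\le\delta w.\tag{16}$$

Define $\pi_\tau w$ as the expected number of $j\in S$ with $\max\{|\mathcal I_j|,\xi+1\}=\tau$.

*Weight.* By (2), (15) and (16),
$$\sum_iH(Q_i)\ge\sum_i\big(H(B_i)-H(B_i\mid Q_i)\big)\ge\Lambda w\Big(\sum_\tau\pi_\tau\tau-n\delta-n\eta\Big).$$
By (1) with $\theta=p/\sigma$, the left side is at most $cw(\Lambda+\ln\sigma)+w\le(c+\eta)\Lambda w$. Since $(n+1)\eta\le\delta$, this proves (13).

*Leakage of positions.* By (2) and (15),
$$I(S;\mathbf X_{\mathcal Z})\ge I(S;B_{\mathcal Z})-H(B_{\mathcal Z}\mid\mathbf X_{\mathcal Z})\ge\Lambda\big(\|B_{\mathcal Z}\|-n\eta w\big).$$
Averaging over $\mathcal Z$ and using (16), we get

$$\mathbb E_{\mathcal Z}\,I(S;\mathbf X_{\mathcal Z})\ge\Lambda w\Big(\sum_\tau\pi_\tau\alpha_\tau-\delta-n\eta\Big).\tag{17}$$

*Leakage of values.* Fix $\mathcal Z$. Put $M=(S,B_1,\dots,B_n)$ and
$$V_{\mathcal Z}=\{j\in S:|\mathcal I_j\setminus\mathcal Z|\le\xi\},$$
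which is a function of $M$. Let $(\mathbf A',\mathbf X')$ be a conditionally independent copy of $(\mathbf A,\mathbf X)$ given $(M,\mathbf X_{\mathcal Z})$. Then $\mathbf A'$ has support $S$, and $\mathbf X'_{\mathcal Z}=\mathbf X_{\mathcal Z}$. For every decoding set $\mathcal K$,
$$\mathbf A-\mathbf A'=\sum_{i\in\mathcal K\setminus\mathcal Z}\mathbf D_{\mathcal K,i}(\mathbf X_i-\mathbf X_i').$$

With $Q_i'=\operatorname{supp}\mathbf X_i'$, the triple $(S,Q_i',B_i)$ has the same law as $(S,Q_i,B_i)$. Apply Theorem 1 to the pairs $(Q_i,B_i)$ and $(Q_i',B_i)$ for $i\in\mathcal K\setminus\mathcal Z$, placed on disjoint index sets. There are at most $2n$ pairs, and the size parameters are $2\sigma$ and $2C$, so (6) holds. We obtain
$$\|\operatorname{supp}(\mathbf A-\mathbf A')\setminus B_{\mathcal K\setminus\mathcal Z}\|\le(4n+10)\eta w.$$
Each $j\in V_{\mathcal Z}$ lies outside $B_{\mathcal K\setminus\mathcal Z}$ for some $\mathcal K$. Therefore $T=V_{\mathcal Z}\cap\operatorname{supp}(\mathbf A-\mathbf A')$ satisfies $\|T\|\le\delta w$.

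Given $(M,\mathbf A')$, the vector $\mathbf A$ is determined by $T$ and by its values on $T\cup(S\setminus V_{\mathcal Z})$. By conditional independence and (1),
$$H(\mathbf A\mid M,\mathbf X_{\mathcal Z})=H(\mathbf A\mid M,\mathbf X_{\mathcal Z},\mathbf A')\le w+\big(\delta w+w-\|V_{\mathcal Z}\|\big)\Gamma.$$
Since $H(M\mid S)\le nw$ and $H(\mathbf A\mid S)=w\Gamma$, it follows that
$$I(\mathbf A;\mathbf X_{\mathcal Z}\mid S)\ge\big(\|V_{\mathcal Z}\|-\delta w\big)\Gamma-(n+1)w.$$
A position with $|\mathcal I_j|=\tau\ge\xi+1$ lies in $V_{\mathcal Z}$ for a fraction $\beta_\tau$ of the coalitions. Averaging, and using (16) and the non-negativity of mutual information,

$$\mathbb E_{\mathcal Z}\,I(\mathbf A;\mathbf X_{\mathcal Z}\mid S)\ge\Gamma w\Big(\sum_\tau\pi_\tau\beta_\tau-2\delta\Big)^+-(n+1)w.\tag{18}$$

The leakage is the sum of the left sides of (17) and (18). Since $n+1\le\eta\Lambda$, (14) follows. $\blacksquare$

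**Corollary 1.** *Let $n$ be fixed, $p\to0$ and $\ln\sigma=o(\Lambda)$. Every scheme of total length at most $\sigma N$ has weight at least $\xi+1-o(1)$.*

*Proof.* If $c>n$, there is nothing to prove. Otherwise apply (13) with $C=n$. $\blacksquare$

The proof of (13) uses only supports. Corollary 1 therefore holds over every field, including $\mathbb R$, and for any distribution of the non-zero values.

## IV. Asymptotically Optimal Sparse Sharing Schemes

### A. Constructing and Placing the Shares

Let $\pi$ be a distribution on $\{\xi+1,\dots,n\}$ such that all numbers $N\pi_\tau/\binom n\tau$ are integers. For each $\tau$, assign that many entries of $\mathbf A$ to each set of $\tau$ nodes. Every node of the set stores one symbol for each assigned entry $A_j$, as follows.

- If $A_j=0$, all $\tau$ nodes store zero.
- If $A_j\ne0$, they store Shamir shares [1] of $A_j$. That is, we draw a uniform polynomial of degree less than $\tau-\xi$ with constant term $A_j$, and evaluate it at $\tau$ fixed distinct non-zero points.

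Different entries use independent polynomials. For $\tau=\xi+1$ the polynomial is constant, so this is plain replication and works over every field. Otherwise we assume $q>n$.

### B. Optimality and Comparison

**Theorem 3.** *The construction is an $(n,n)$-scheme of weight at most $\sum_\tau\pi_\tau\tau$. Every coalition of $z$ nodes satisfies*
$$I(\mathbf A;\mathbf X_{\mathcal Z})\le w\Big(1+\sum_\tau\pi_\tau(\alpha_\tau\Lambda+\beta_\tau\Gamma)\Big).$$

*Proof.* Any $n-\xi$ nodes hold at least $\tau-\xi$ symbols of an entry assigned to $\tau$ nodes. Interpolation recovers the entry by a fixed linear map, also when the entry is zero. The bounds on length and weight are immediate.

Leakage adds over the independent entries. A coalition holding no symbol of $A_j$ learns nothing about it. If it holds between $1$ and $\tau-\xi-1$ symbols, these are uniform for every non-zero value of $A_j$, so it learns at most $h(p)\le p(\Lambda+1)$. Otherwise it learns at most $h(p)+p\Gamma$. By symmetry, a fraction $\alpha_\tau$ of the $\tau$-sets meet $\mathcal Z$, and a fraction $\beta_\tau$ meet it in at least $\tau-\xi$ nodes. Summing gives the bound. $\blacksquare$

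Theorems 2 and 3 give the whole first-order trade-off. In the regime (4) with $N\to\infty$, every $(\sigma,C)$-scheme is matched by this construction up to $o(1)$ in both the weight and the relative leakage $\mathrm L/H(\mathbf A)$. For $q>n$, round the distribution $\pi$ of Theorem 2. For $q\le n$, use replication, since $\Gamma=o(\Lambda)$ and $\alpha_\tau$ is non-decreasing in $\tau$.

The minimum leakage can also be found up to a factor $1+o(1)$, even when it is a vanishing fraction of $H(\mathbf A)$.

**Corollary 2.** *Let*
$$\Phi=\min_{\xi+1\le\tau\le n}(\alpha_\tau\Lambda+\beta_\tau\Gamma).$$
*In the regime (4), every $(\sigma,C)$-scheme has $\mathrm L\ge(1-o(1))w\Phi$. If $n!$ divides $N$, some $(n,n)$-scheme has $\mathrm L\le(1+o(1))w\Phi$. Both bounds are uniform in $q$.*

*Proof.* We have $\alpha_\tau\ge1/n$, $\alpha_n=1$ and $\beta_n=0$, so $\Lambda/n\le\Phi\le\Lambda$. Put $\Gamma'=\min\{\Gamma,\binom nz\Lambda\}$. Then $\alpha_\tau\Lambda+\beta_\tau\Gamma'\ge\Phi$ for all $\tau$. This is clear if $\Gamma'=\Gamma$ or $\beta_\tau=0$. Otherwise $\beta_\tau\ge1/\binom nz$, so $\beta_\tau\Gamma'\ge\Lambda$. Using $x^+\Gamma\ge x\Gamma'$ in (14),
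$$\mathrm L/w\ge\Phi-\zeta(\Lambda+\Gamma')\ge\big(1-n(1+2^n)\zeta\big)\Phi.$$

For the upper bound, use Theorem 3 with a minimizing $\tau$ if $q>n$, and with $\tau=\xi+1$ if $q\le n$. In both cases $\mathrm L\le w(\Phi+1+\ln n)$. $\blacksquare$

For fixed $q$, the minimum relative leakage therefore tends to
$$\alpha_{\xi+1}=1-\binom{n-\xi-1}{z}\Big/\binom nz,$$
which is the fraction of the data that the coalition sees under unencrypted replication. For $z=1$, we have $\alpha_\tau=\tau/n$, $\beta_{\xi+1}=(\xi+1)/n$, and $\beta_\tau=0$ for $\tau\ge\xi+2$. This gives the formula in Section I.

We now compare with [3], where $z=1$, $n$ is even and $\xi<n/2$. By [3, Thm. 2], that scheme leaks $(\xi+1)(\mathrm L_1+\mathrm L_2)/n$ per node, where $\mathrm L_1=I(\mathbf A;\mathbf R)$ and $\mathrm L_2=I(\mathbf A;\mathbf A+\mathbf R)$. Corollary 2 with $n=2$ and $\xi=0$ shows that, in the regime (4),
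$$\mathrm L_1+\mathrm L_2\ge(1-o(1))\,w\min\{\Lambda+\Gamma,\,2\Lambda\}.$$

Two pads from the family in [3] attain this bound. Both set $R_j=0$ when $A_j=0$.

- Choosing $R_j$ uniformly from $\{0,-A_j\}$ on the support gives $\mathrm L_1+\mathrm L_2\le H(\mathbf R)+H(\mathbf A+\mathbf R)\le w(\Lambda+\Gamma+2)$.
- Choosing $R_j$ uniformly from $\mathbb F_q$ on the support gives $\mathrm L_1+\mathrm L_2\le2Nh(p)\le2w(\Lambda+1)$.

Table I shows the resulting comparison.

**Table I.** First-order leakage per node in the regime (4) for $z=1$, in units of $w\Lambda/n$, with $g=\Gamma/\Lambda$.

| Field size | Best scheme of [3] | Optimum over all linear decoders |
|---|---|---|
| $g\le1/(\xi+1)$ | $(\xi+1)(1+g)$ | $(\xi+1)(1+g)$ |
| $1/(\xi+1)\le g\le1$ | $(\xi+1)(1+g)$ | $\xi+2$ |
| $g\ge1$ | $2(\xi+1)$ | $\xi+2$ |

Thus the scheme of [3] is first-order optimal in this regime when there are no stragglers, or when $q-1\le p^{-1/(\xi+1)}$. For $q-1\ge1/p$, its leakage can be divided by $2(\xi+1)/(\xi+2)$, and asymptotically by no more.

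**Remark 2.** Short secret keys do not help. Suppose the encoder and decoder depend on a key $K$ independent of $\mathbf A$, and that each value of $K$ gives a $(\sigma,C)$-scheme. Since $I(\mathbf A;\mathbf X_{\mathcal Z})\ge I(\mathbf A;\mathbf X_{\mathcal Z}\mid K)-H(K)$, the lower bound of Corollary 2 still holds when $H(K)=o(w\Lambda)$. For sufficiently large square matrices, this covers secret row and column permutations.

## V. Conclusion and Future Directions

We determined the first-order sparsity–leakage trade-off of linearly decodable storage for i.i.d. data of density $p\to0$ on a fixed number of nodes, assuming $C\ln(2\sigma C)=o(\ln(1/p))$. In this range, neither mixing entries nor non-linear encoding improves on entry-wise sharing of the non-zero values. Extra non-zero symbols can protect values, but to first order they cannot protect positions.

The result is asymptotic. The error term in Theorem 2 decays slowly and gives no useful numerical bound at sparsity levels such as $s=0.95$, so sharper finite bounds would be valuable. Remark 1 shows that the conclusion fails once $\sigma$ or $C$ is large enough, and we have not located the transition. Correlated supports and a number of nodes that grows with $1/p$ also remain open.
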